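# Federated Learning: Step-Size Exponents Determine the Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the classifier learned by federated averaging with the cross-entropy loss when client $i$ uses its own tapering step size $c^{(i)}n^{-\delta_i}$. Existing theory assumes bounded iterates and measures a client's influence by its limiting step-size ratio $p^{(i)}$. When the data can be fitted, the iterates are unbounded and a different law holds: client $i$ obtains a margin of at least $(1-\delta_i-o(1))\log n$, even if $p^{(i)}=0$.

For linear softmax models on arbitrary finite data, including clients that contradict one another, the global model divided by $\log n$ is shown to converge with probability one whenever all $\delta_i\in[1/2,1]$. The limit is an explicit lexicographic optimum, analogous to the nucleolus of a cooperative game, and the threshold $1/2$ is sharp. For deep ReLU networks that fit the data with positive normalized margin, the rescaled model approaches the KKT set of the minimum-norm problem with client-specific margins $1-\delta_i$. An example shows that the exponents can recover a rare class that no positive choice of ratios recovers.

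## 1. Introduction

Federated learning (FL) trains one model on data held by $L$ clients, which exchange only parameters with a server [2]. Client $i$ has a dataset $\mathcal D^{(i)}$, a mean loss $F^{(i)}$ and step sizes $a_n^{(i)}$. From a common point $w_1\in\mathbb R^d$, the clients run

$$
\tilde w^{(i)}_{n+1}=w^{(i)}_n-a^{(i)}_nS^{(i)}_n,\qquad
w^{(i)}_{n+1}=\begin{cases}\frac1L\sum_{i'}\tilde w^{(i')}_{n+1},&\text{if }N\text{ divides }n+1,\\ \tilde w^{(i)}_{n+1},&\text{otherwise.}\end{cases}\tag{1}
$$

Here $S^{(i)}_n$ is a mini-batch gradient of $F^{(i)}$ at $w_n^{(i)}$, and $N\ge1$ is the number of gradient steps per round. Write $\bar w_n=\frac1L\sum_iw^{(i)}_n$.

Srihari, Paul and Bhikkaji [1] proposed regulating the clients' influence through $a^{(i)}_n=c^{(i)}n^{-\delta_i}$. For $3/4<\delta_i\le1$ and bounded iterates, they show that the global model tracks

$$
\dot w=-\frac1L\sum_ip^{(i)}\nabla F^{(i)}(w),\qquad p^{(i)}=\lim_{n\to\infty}a^{(i)}_n/a^{(1)}_n,\tag{2}
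$$

where client 1 has the largest steps. This suggests favoring a rare-class client through a large ratio. It also suggests that a client with faster decay contributes nothing.

Their main application is classification, with the training loss tending to zero. Cross-entropy can tend to zero only if the iterates diverge. A zero of the vector field in (2) then cannot describe the outcome, and the question of who shapes the classifier remains.

This paper answers that question. In the simplest case, that of a linear model, separable data and $0<\delta_i<1$, with probability one

$$
\frac{\bar w_n}{\log n}\longrightarrow\arg\min\big\{\|u\|:\ \text{every sample of client }i\text{ has margin at least }1-\delta_i,\ \text{for all }i\big\}.\tag{3}
$$

The constants $c^{(i)}$ do not appear in (3), while the clients absent from (2) do.

### 1.1 Related Work

Soudry et al. [3] showed that gradient descent on separable data converges in direction to the maximum-margin classifier. They also found iterated-logarithm corrections for degenerate data. The directional result was extended to SGD [4], to non-separable binary data [5], and to local updates on separable data [6].

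For homogeneous networks, convergence to KKT points is due to Lyu and Li [7] and Ji and Telgarsky [8]. Cai et al. [9] treat nearly homogeneous networks, and Schechtman and Schreuder [10] treat nonsmooth SGD. In all these works the samples share one step size.

Unequal step sizes act as importance weights, for which the known results are negative. Fixed weights do not change the limiting linear classifier [11, 12]. Neither do time-varying weights that stay bounded away from zero [13]. Existing remedies alter the loss [14, 15], and Kini et al. [14] obtain group-specific margins in this way. The present results concern relative weights that vanish polynomially, with the loss unchanged. Vanishing weights are known to produce hierarchical minimization when minimizers exist [16], but here minimizers need not exist.

The proofs borrow the following ideas:

- the nucleolus and its balancedness criterion [17, 18], whose analogue for exponential penalties appears in [19];
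- comparison with an explicit path built from nested margin problems [3];
- the differential-inclusion method [20, 21], applied to margins in [10].

### 1.2 Contributions

1. For linear softmax models, the limit of $\bar w_n/\log n$ is identified on every finite dataset and for all exponents in $[1/2,1]$. Above $1/2$, the iterates are described up to an error that tends to zero (Theorem 1).
2. The threshold is sharp. Below it, the direction can fail to converge almost surely (Proposition 2).
3. For deep ReLU networks that fit the data, the exponents become margins in the KKT sense. Biases and skip connections are allowed. The fitted regime is also shown to persist with high probability (Theorem 3).
4. The effects of vanishing ratios, of the schedule $1/n$, and of favoring a rare class are computed exactly on examples.

Section 2 lists the assumptions and Section 3 derives their consequences. Section 4 proves the convergence results. Section 5 contains the examples and Section 6 concludes.

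## 2. Assumptions

**A1.** The datasets are finite and nonempty. Sample $j\in\{1,\dots,J\}$ belongs to client $i(j)$ and has label $y_j\in\{1,\dots,K\}$, where $K\ge2$.

For a *pair* $\alpha=(j,k)$, the margin $q_\alpha(w)$ is the logit of class $y_j$ minus the logit of class $k$. The pair is *wrong* if $k\ne y_j$. The loss, the softmax probabilities and the gradient are

$$
f_j=\log\sum_ke^{-q_{jk}},\qquad \pi_{jk}=e^{-q_{jk}-f_j},\qquad \nabla f_j=-\sum_{k\neq y_j}\pi_{jk}\,g_{jk}.
$$

Here $g_\alpha$ is the gradient of $q_\alpha$, or the Borel substitute returned by backpropagation. Whenever $\alpha$ and $j$ occur together, $j$ is the sample of $\alpha$.

**A2.** The step sizes are $a^{(i)}_n=c^{(i)}n^{-\delta_i}$ with $c^{(i)}>0$ and $0<\delta_i\le1$. Set

$$
\beta_j=1-\delta_{i(j)},\qquad c_j=\frac{c^{(i(j))}}{L\,|\mathcal D^{(i(j))}|}.
$$

**A3.** Each client draws mini-batches of a fixed size uniformly, with or without replacement, independently of the past $\mathcal F_n$.

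Assumptions A1–A3 hold throughout. The model satisfies one of the next two assumptions.

**A4 (linear model).** The margins are $q_\alpha(w)=\langle z_\alpha,w\rangle$, with $z_{jy_j}=0$ and the other $z_\alpha$ arbitrary.

**A5 (network of degree $D\ge1$).** For each wrong pair there are a locally Lipschitz, semialgebraic, positively $D$-homogeneous function $\hat q_\alpha$ and a semialgebraic, convex-valued conservative field $\mathcal G_\alpha$ for it. They satisfy $\langle g,u\rangle=D\hat q_\alpha(u)$ for $g\in\mathcal G_\alpha(u)$. Moreover, as $t\to\infty$ and $u'\to u\ne0$,

$$
t^{-D}q_\alpha(tu')\to\hat q_\alpha(u),\qquad \operatorname{dist}\big(t^{1-D}g_\alpha(tu'),\mathcal G_\alpha(u)\big)\to0 .
$$

A conservative field [22] is a locally bounded set-valued map with closed graph and nonempty values that obeys a chain rule. Along every absolutely continuous curve $x$, at almost every time, $\frac{d}{d\tau}\hat q_\alpha(x)=\langle g,\dot x\rangle$ for all $g\in\mathcal G_\alpha(x)$.

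Assumption A5 holds for every network built from sums, products and maxima. This includes ReLU networks with biases, convolutions, max-pooling and skip connections.

To verify this, give constants degree 0 and parameters degree 1, and add degrees at products. At each sum or maximum, multiply the argument of lower degree by the power of a new variable $\omega$ that equalizes the degrees. Equalize the output degrees in the same way. The resulting network $Q_\alpha$ satisfies $Q_\alpha(u,1/t)=t^{-D}q_\alpha(tu)$, and $t^{1-D}g_\alpha(tu)$ is one of its backpropagated $u$-derivatives.

The set of all such derivatives is semialgebraic and locally bounded, with closed graph in $(u,\omega)$. Take $\hat q_\alpha=Q_\alpha(\cdot,0)$, and let $\mathcal G_\alpha$ be the convex hull of that set at $\omega=0$. It is conservative by [22], and Euler's identity follows node by node.

### 2.1 Comparison of the assumptions

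| | Model | Data | Unbounded iterates | Local steps | Unequal exponents |
|---|---|---|---|---|---|
| [1] | smooth | general | no | yes | yes |
| [5] | linear | arbitrary, binary | yes | no | no |
| [6] | linear | separable, binary | yes | yes | no |
| [10] | homogeneous | fitted, binary | yes | no | no |
| Theorem 1 | linear | arbitrary, multiclass | yes | yes | yes |
| Theorem 3 | A5 | fitted, multiclass | yes | yes | yes |

## 3. Consequence of Assumptions

Below, $c$ and $C$ are positive constants that may change from line to line. Consequences C2–C6 concern A4, and C7 concerns A5.

**C1 (averaged recursion).** Aggregation preserves the mean, so

$$
\bar w_{n+1}=\bar w_n-\sum_jc_jn^{\beta_j-1}\nabla f_j\big(w_n^{(i(j))}\big)+M_{n+1},\qquad E[M_{n+1}\mid\mathcal F_n]=0.\tag{4}
$$

Since the datasets are finite, $\|M_{n+1}\|$ and the length of every local step are at most $C\sum_jn^{\beta_j-1}\|\nabla f_j(w_n^{(i(j))})\|$.

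**The limiting classifier.** Under A4, define the perceptron loss of a sample and the *excess* of a pair by

$$
\xi_j(u)=\max_k\big(-\langle z_{jk},u\rangle\big)\ge0,\qquad e_\alpha(u)=\beta_j-\xi_j(u)-\langle z_\alpha,u\rangle .
$$

At $w=u\log n$, the vector $z_\alpha$ enters (4) with a coefficient of order $n^{e_\alpha(u)-1}$. For $r\ge0$, put

$$
\Lambda_r(u)=\sum_{j:\beta_j=r}c_j\xi_j(u),\qquad \nu_r(u)=\#\{\alpha:e_\alpha(u)=r\}.
$$

The *profile* of $u$ is the finitely supported map $r\mapsto(\Lambda_r(u),\nu_r(u))$ on $r>0$. Two profiles are compared at the largest level $r$ where they differ, first by $\Lambda_r$ and then by $\nu_r$. Let $\mathcal P$ be the set of points with the least profile, and define

$$
u^*=\arg\min_{u\in\mathcal P}\Big\{\tfrac12\|u\|^2+\Lambda_0(u)\Big\}.\tag{5}
$$

**C2 (existence).** *The set $\mathcal P$ is a nonempty polyhedron, obtained from at most $2(JK+L)$ linear programs. Hence $u^*$ exists and is unique.*

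*Proof.* Introduce slack variables by writing $x=(u,\zeta)\in\mathbb R^d\times\mathbb R^J$. With $\mathbf e_j$ the unit vectors, set

$$
b_\alpha=(z_\alpha,\mathbf e_j),\qquad E_\alpha(x)=\beta_j-\langle b_\alpha,x\rangle,\qquad h_r=\Big(0,\sum_{j:\beta_j=r}c_j\mathbf e_j\Big).
$$

Give $x$ the profile $r\mapsto(\langle h_r,x\rangle,\#\{\alpha:E_\alpha(x)=r\})$. For $\zeta=\xi(u)$ this is the profile of $u$.

Profiles are additive over samples, so each slack can be examined separately. If $\zeta_j<\xi_j(u)$, sample $j$ has an excess above $\beta_j$. Raising $\zeta_j$ to $\xi_j(u)$ removes all such excesses. If $\zeta_j>\xi_j(u)$ and $\beta_j>0$, lowering $\zeta_j$ to $\xi_j(u)$ improves level $\beta_j$ and changes no higher level. The set of points $x$ with the least profile is therefore

$$
X_0=\{(u,\zeta):\ u\in\mathcal P,\ \ \zeta_j=\xi_j(u)\text{ if }\beta_j>0,\ \ \zeta_j\ge\xi_j(u)\text{ if }\beta_j=0\}.\tag{6}
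$$

Let $X_r$ be the set of minimizers when only levels above $r$ are compared. It will be shown, along a decreasing sequence of levels, that

$$
X_r=\{x:\ E_\alpha(x)=\epsilon_\alpha\ (\alpha\in A),\ \ E_\alpha(x)\le r\ (\alpha\notin A)\}\ne\emptyset\tag{7}
$$

for some set $A$ and numbers $\epsilon_\alpha>r$. At $r=\max_j\beta_j$ this holds with $A=\emptyset$.

Suppose (7) holds at $r>0$. On $X_r$, the slack argument gives $\zeta_j\ge\xi_j(u)\geq0$ whenever $\beta_j=r$. Hence $\langle h_r,\cdot\rangle$ attains its minimum over $X_r$ on a face.

Add to $A$, with $\epsilon_\alpha=r$, every pair whose inequality is tight on the whole face. The face is then described by (7) with the enlarged $A$, and it contains points where all remaining inequalities are strict. These points are exactly the minimizers for the levels $\ge r$.

Let $r^-$ be the largest element of $\mathcal B=\{0,\beta_1,\dots,\beta_J\}$ below $r$. Let $r'\in[r^-,r)$ be the least number for which the equalities are compatible with $E_\alpha\le r'$ for all $\alpha\notin A$. The solutions of this system are precisely those minimizers whose profile vanishes on $(r',r)$. Since $h$ vanishes on that interval, no smaller profile is possible. So (7) holds at $r'$.

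If $r'\notin\mathcal B$, the minimality of $r'$ forces the next step to enlarge $A$. The process therefore reaches $r=0$ within $JK+L$ steps. Thus $X_0$ and its projection $\mathcal P$ are nonempty polyhedra. The objective in (5) is strongly convex. ∎

From now on write $u_1=u^*$, $x_1=(u^*,\xi(u^*))$ and $e_\alpha=e_\alpha(u^*)$. For a set $A$ of pairs, $\operatorname{span}A$ and $\operatorname{cone}A$ refer to the vectors $b_\alpha$ with $\alpha\in A$.

**C3 (balance).** *There are numbers $\kappa_\alpha>0$ such that*

$$
h_r\in\sum_{e_\alpha=r}\kappa_\alpha b_\alpha+\operatorname{span}\{e_\alpha>r\}\qquad\text{for all }r>0.\tag{8}
$$

*Moreover,*

$$
(u_1,0)+h_0\in\operatorname{cone}\{e_\alpha=0\}+\operatorname{span}\{e_\alpha>0\}.\tag{9}
$$

*Proof.* Only finitely many levels are nontrivial. Suppose $r$ is the largest one at which (8) fails.

Stiemke's lemma says that finitely many vectors either have a vanishing combination with strictly positive coefficients, or admit a linear functional that is nonnegative on all of them and positive on one. Apply it to $-h_r$ and the $b_\alpha$ with $e_\alpha=r$, modulo $\operatorname{span}\{e_\alpha>r\}$. It gives $y$ orthogonal to that span with

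$$
\langle h_r,y\rangle\le0,\qquad \langle b_\alpha,y\rangle\ge0\quad(e_\alpha=r),
$$

and at least one inequality is strict.

By (8) at higher levels, $y\perp h_{r'}$ for $r'>r$. For small $\varepsilon>0$, the profile of $x_1+\varepsilon y$ thus agrees with that of $x_1$ above $r$ and is smaller at $r$. This is a contradiction.

By (6), $x_1$ minimizes $\frac12\|u\|^2+\langle h_0,x\rangle$ on $X_0$. By (7), the optimality condition of this program is (9). ∎

**C4 (lower-order terms).** Zero coefficients in (9) produce smaller unbounded terms. They are constructed by adapting the recursion of [3].

Put $A_0=\{e_\alpha>0\}$ and $T_1=\{e_\alpha=0\}$. Choose a representation (9) whose set $I_1\subseteq T_1$ of positive cone coefficients is maximal, and call these coefficients $\kappa_\alpha$. Put $A_1=A_0\cup I_1$.

Every sample $j$ has a class $k_j$ with $(j,k_j)\in A_1$ and $e_{jk_j}=\beta_j$. If $\beta_j>0$, take a class attaining $\xi_j(u^*)$. If $\beta_j=0$, the $\zeta_j$-coordinate of (9) shows that some coefficient of sample $j$ is positive.

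Given $T_l,I_l,A_l$, stop if $I_l=T_l$. Otherwise, no nontrivial nonnegative combination of the $b_\alpha$ with $\alpha\in T_l\setminus I_l$ lies in $\operatorname{span}A_l$. Indeed, a small multiple of such a relation would enlarge $I_l$. By Gordan's alternative, the system

$$
\langle b_\alpha,x\rangle=0\quad(\alpha\in A_l),\qquad\langle b_\alpha,x\rangle\ge1\quad(\alpha\in T_l\setminus I_l)
$$

is feasible. Let $x_{l+1}$ be a solution whose first component $u_{l+1}$ has least norm, and let $T_{l+1}$ index its tight inequalities. Then

$$
(u_{l+1},0)\in\operatorname{cone}T_{l+1}+\operatorname{span}A_l.\tag{10}
$$

Define $I_{l+1}$, its coefficients $\kappa_\alpha$, and $A_{l+1}=A_l\cup I_{l+1}$ as before.

Because of the pairs $(j,k_j)$, $u_{l+1}=0$ would force $x_{l+1}=0$, which is infeasible. Taking the inner product of (10) with $x_{l+1}$ then shows that $I_{l+1}\ne\emptyset$. Hence the recursion stops at some index $m$. Write $A=A_m$.

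For large $s$, let $\ell_1(s)=s$ and $\ell_{l+1}=\log\ell_l$, so that $\ell_l'=e^{-\ell_2-\dots-\ell_l}$. Define

$$
U(s)=\sum_{l=1}^m\ell_l(s)u_l,\qquad \mu_\alpha(s)=c_j\exp\Big(\beta_js-\sum_{l=1}^m\ell_l(s)\langle b_\alpha,x_l\rangle\Big).
$$

By construction, for some $\varepsilon>0$,

$$
\mu_\alpha=c_je^{e_\alpha s}\ \ (\alpha\in A_0),\qquad \mu_\alpha=c_j\ell_l'\ \ (\alpha\in I_l),\qquad \mu_\alpha\le C\ell_l'e^{-\varepsilon\ell_l}\ \ (\alpha\notin A).\tag{11}
$$

In the last case, $l$ is the first index with $\alpha\notin T_l$. The integral test gives $\sum_n\mu_\alpha(\log n)/n<\infty$ for $\alpha\notin A$.

**C5 (a bound uniform in the weights).** *For all $\lambda\in(0,\infty)^A$ and $\eta\in\mathbb R^A$, there is a unique $y\in\operatorname{span}A$ with*

$$
\sum_{\alpha\in A}\lambda_\alpha e^{\eta_\alpha-\langle b_\alpha,y\rangle}b_\alpha=\sum_{\alpha\in A}\lambda_\alpha b_\alpha.
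$$

*It satisfies $\|y\|\le C\|\eta\|$, where $C$ does not depend on $\lambda$.*

*Proof.* Work in $\operatorname{span}A$, where the matrix $B$ with rows $b_\alpha$ has full column rank. For $t\in[0,1]$, the function

$$
y\mapsto\sum_\alpha\lambda_\alpha\big(e^{t\eta_\alpha-\langle b_\alpha,y\rangle}+\langle b_\alpha,y\rangle\big)
$$

is coercive with positive definite Hessian. Its minimizer $y(t)$ is smooth in $t$, $y(0)=0$, and $y(1)$ is the required solution.

Differentiating the optimality condition gives $y'=(B^\top\Omega B)^{-1}B^\top\Omega\eta$ for a positive diagonal matrix $\Omega$. By Cramer's rule and the Cauchy–Binet formula, this is a convex combination of the vectors $B_\Sigma^{-1}\eta_\Sigma$ over the nonsingular square row submatrices $B_\Sigma$ [23]. The weights are proportional to $\det(B_\Sigma)^2\prod_{\alpha\in\Sigma}\Omega_{\alpha\alpha}$. Thus $\|y'\|\le\max_\Sigma\|B_\Sigma^{-1}\|\,\|\eta\|$. ∎

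Define the subspace

$$
\mathcal N=\{v:\langle z_{jk}-z_{jk_j},v\rangle=0\text{ for all }(j,k)\in A\}.
$$

**C6 (reference paths).** *There is a function $\rho(s)$, convergent as $s\to\infty$, such that the following holds for every $v\in\mathcal N$. The points $W_n=U(\log n)+\rho(\log n)+v$ satisfy*

$$
c_jn^{\beta_j}\pi_\alpha(W_n)\asymp\mu_\alpha(\log n)\quad\text{for every pair }\alpha,\tag{12}
$$

*and $\sum_n\|r_n\|<\infty$, where*

$$
r_n=W_{n+1}-W_n+\sum_jc_jn^{\beta_j-1}\nabla f_j(W_n).\tag{13}
$$

*Proof.* Multiply (8) by $e^{rs}$, (9) by $1$, and (10) by $\ell'_{l+1}(s)$. Adding all these relations gives

$$
\sum_{\alpha\in A}\lambda_\alpha(s)b_\alpha=\big(U'(s),\ (c_je^{\beta_js})_j\big).\tag{14}
$$

Order the relations by the growth of their multipliers, fastest first. Each $\alpha\in A$ first appears with coefficient $\kappa_\alpha>0$. By (11), $\lambda_\alpha/\mu_\alpha\to\kappa_\alpha/c_j$.

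For large $s$, apply C5 with the bounded vector $\eta_\alpha=\log(\mu_\alpha/\lambda_\alpha)$. The solution $y(s)$ is bounded, although the weights differ by exponentially large factors.

By uniqueness, $y(s)$ is definable in the real exponential field. That structure is o-minimal [24], so every definable real function of one variable is eventually monotone. Hence $y$ has finite variation on a half-line. Let $\rho$ be its component in $\mathbb R^d$.

For $v\in\mathcal N$, put $\hat v=(v,(-\langle z_{jk_j},v\rangle)_j)$, which is orthogonal to $\operatorname{span}A$. For every pair set $\tilde\mu_\alpha=\mu_\alpha e^{-\langle b_\alpha,y+\hat v\rangle}\asymp\mu_\alpha$. Then (14) holds with $\tilde\mu_\alpha$ in place of $\lambda_\alpha$.

For fixed $j$, the numbers $\tilde\mu_{jk}$ are proportional to $\pi_{jk}(W)$, where $W=U+\rho+v$. By the last $J$ coordinates of (14), their sum is $c_je^{\beta_js}+\varepsilon_j$, where $\varepsilon_j=\sum_{k:(j,k)\notin A}\tilde\mu_{jk}\to0$. This proves (12), and it also gives

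$$
\sum_k\big|c_je^{\beta_js}\pi_{jk}(W)-\tilde\mu_{jk}\big|=\varepsilon_j .
$$

The first $d$ coordinates of (14) now yield

$$
\Big\|U'+\sum_jc_je^{\beta_js}\nabla f_j(W)\Big\|\le C\sum_{\alpha\notin A}\mu_\alpha .
$$

Since $U'$ and $U''$ are bounded,

$$
\|r_n\|\le\frac C{n^2}+\|\rho(\log(n+1))-\rho(\log n)\|+\frac Cn\sum_{\alpha\notin A}\mu_\alpha(\log n).
$$

Each term is summable. ∎

**C7 (KKT values).** Under A5, consider the problem

$$
\min\tfrac12\|u\|^2\quad\text{subject to}\quad\hat q_\alpha(u)\ge\beta_j\ \text{ for all wrong pairs }\alpha.\tag{15}
$$

Let $\mathcal Z$ be its KKT set. It consists of the feasible $u$ of the form $u=\sum\lambda_\alpha g_\alpha$, summed over active constraints, with $\lambda_\alpha\ge0$ and $g_\alpha\in\mathcal G_\alpha(u)$. *The norm takes finitely many values on $\mathcal Z$.*

*Proof.* The set $\mathcal Z$ is semialgebraic, so it is a finite union of connected $C^1$ manifolds. Along a $C^1$ curve in $\mathcal Z$, an active constraint is at its minimum. The chain rule gives $\langle g_\alpha,\dot u\rangle=0$ for active $\alpha$, almost everywhere. Hence $\langle u,\dot u\rangle=0$. ∎

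## 4. Convergence analysis

### 4.1 Linear models on arbitrary data

Let $\theta$ be the maximum of $0$ and the excesses $e_\alpha(u^*)$ of the wrong pairs. Note that $\theta\le1-\min_i\delta_i$.

**Theorem 1.** *Assume A1–A4. For every initial point, period $N$ and batch size, the following hold with probability one.*

*(a) If $\theta\le1/2$, and in particular if all $\delta_i\ge1/2$, then $\bar w_n/\log n\to u^*$.*

*(b) If $\theta<1/2$, and in particular if all $\delta_i>1/2$, then*

$$
\bar w_n=u^*\log n+u_2\log\log n+\dots+u_m\ell_m(\log n)+w_\infty+o(1),
$$

*where $w_\infty$ is a random vector that is deterministic modulo $\mathcal N$.*

The proof uses the Robbins–Siegmund theorem [25]. It concerns nonnegative adapted sequences with

$$
E[Y_{n+1}\mid\mathcal F_n]\le(1+\epsilon_n)Y_n-\Gamma_n+\epsilon_n',\qquad\sum_n(\epsilon_n+\epsilon_n')<\infty,
$$

and states that almost surely $Y_n$ converges and $\sum_n\Gamma_n<\infty$.

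*Proof.* Fix $v\in\mathcal N$ and take $W_n$ from C6. Put $d_n=\bar w_n-W_n$ and $a_n=\max_ia^{(i)}_n$. Define

$$
\Xi_{n,j}=c_jn^{\beta_j-1}\big(\nabla f_j(w_n^{(i(j))})-\nabla f_j(W_n)\big),\qquad\Gamma_n=\sum_j\langle w_n^{(i(j))}-W_n,\Xi_{n,j}\rangle .
$$

Each $f_j$ is convex with Lipschitz gradient. By cocoercivity, each term of $\Gamma_n$ is nonnegative and $\|\Xi_{n,j}\|^2\le Ca_n\Gamma_n$. By (11) and (12), $n^{\beta_j-1}\|\nabla f_j(W_n)\|\le Cn^{\theta-1}$. Therefore C1 gives

$$
\|M_{n+1}\|^2\le C(a_n\Gamma_n+n^{2\theta-2}),\qquad
\|w_n^{(i)}-\bar w_n\|^2\le C\sum_{k=n-N}^{n-1}a_k\Gamma_k+Cn^{2\theta-2}.
$$

By (4) and (13), $d_{n+1}=d_n-\sum_j\Xi_{n,j}+M_{n+1}-r_n$. Also,

$$
\sum_j\langle d_n,\Xi_{n,j}\rangle=\Gamma_n+\sum_j\langle\bar w_n-w_n^{(i(j))},\Xi_{n,j}\rangle .
$$

Expanding the square and using Young's inequality gives

$$
E[\|d_{n+1}\|^2\mid\mathcal F_n]\le(1+\|r_n\|)\|d_n\|^2-2\Gamma_n+C\sum_{k=n-N}^na_k\Gamma_k+C(n^{2\theta-2}+\|r_n\|).
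$$

Eventually $Ca_k\le1/(N+1)$. Then $Y_n=\|d_n\|^2+\sum_{l=1}^N\frac{N+1-l}{N+1}\Gamma_{n-l}$ satisfies

$$
E[Y_{n+1}\mid\mathcal F_n]\le(1+\|r_n\|)Y_n-\Gamma_n+C(n^{2\theta-2}+\|r_n\|).\tag{16}
$$

If $\theta\le1/2$, apply Robbins–Siegmund to $Y_n/(\log n)^{3/2}$. This gives $\|d_n\|=O((\log n)^{3/4})$ and proves (a).

If $\theta<1/2$, apply it directly to (16). Then $\sum\Gamma_n<\infty$ and $\|d_n\|$ converges.

From here on, let $W_n$, $d_n$ and $\Gamma_n$ refer to $v=0$. The preceding conclusion holds simultaneously for a countable dense set of $v$. By the triangle inequality, almost surely $\|d_n-v\|$ converges for every $v\in\mathcal N$. As in Opial's argument, it remains to find one cluster point of $d_n$ in $\mathcal N$.

The Hessian of $f_j$ is a covariance matrix, so

$$
\langle y,\nabla^2f_j\,y\rangle\ge\sum_k\pi_{jk}\pi_{jk_j}\langle z_{jk}-z_{jk_j},y\rangle^2 .
$$

Gradients are bounded, so $w_n^{(i)}-\bar w_n\to0$ and $w_n^{(i)}-W_n$ is bounded. On the segment from $W_n$ to $w_n^{(i)}$, the softmax probabilities therefore change by bounded factors.

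By (11) and (12), $\pi_{jk_j}(W_n)\asymp1$ and $n^{\beta_j}\pi_\alpha(W_n)\ge c\,\ell_m'(\log n)$ for $\alpha\in A$. Hence, with a random constant $c>0$,

$$
\Gamma_n\ge c\,\frac{\ell_m'(\log n)}n\sum_{(j,k)\in A}\big\langle z_{jk}-z_{jk_j},\,w_n^{(i(j))}-W_n\big\rangle^2 .
$$

Since $\sum_n\ell'_m(\log n)/n=\infty$, the last sum tends to zero along a subsequence. So $d_n$ has a cluster point $v\in\mathcal N$, and therefore $d_n\to v$. This proves (b) with $w_\infty=\rho(\infty)+v$. ∎

### 4.2 Sharpness of the threshold

For $K=2$, a sample is specified by the vector $z$ of its wrong pair. Its loss is $\log(1+e^{-\langle z,w\rangle})$.

**Proposition 2.** *For any $0<\delta_1<\delta_2<1/2$, there is an instance with two clients and three samples in which almost surely neither $\bar w_n/\log n$ nor $\bar w_n/\|\bar w_n\|$ converges.*

*Proof.* Put $\varepsilon=(\delta_2-\delta_1)/2$. Client 1 holds $(\varepsilon,0)$, and client 2 holds $(-1,1)$ and $(-1,-1)$. Take $N=1$, batch size one and $c^{(1)}=c^{(2)}=2$. Let $\sigma$ be the logistic function and let $\omega_n$ be independent random signs. Then $\bar w_n=(X_n,Y_n)$ obeys

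$$
\begin{aligned}
X_{n+1}&=X_n+\varepsilon n^{-\delta_1}\sigma(-\varepsilon X_n)-n^{-\delta_2}\sigma(X_n-\omega_nY_n),\\
Y_{n+1}&=Y_n+n^{-\delta_2}\omega_n\sigma(X_n-\omega_nY_n).
\end{aligned}
$$

For large $n$, $X_n\le1.9\log n$ implies $X_{n+1}-X_n\ge n^{-\delta_2}$. The increments tend to zero, so $\liminf X_n/\log n\ge1.9$. It thus suffices to exclude convergence in direction.

The conditional drift of $Y_n$ points towards zero. While $Y_n$ stays positive, it is a supermartingale bounded below, and the negative case is symmetric. So $Y_n\to\pm\infty$ has probability zero. The only possible limiting direction is therefore $(1,0)$.

Suppose the direction converges to $(1,0)$. Then $\sigma(X_n\pm Y_n)=1-O(n^{-3/2})$, and eventually $X_n$ decreases whenever $X_n\ge3\log n$. Hence $X_n=O(\log n)$ and $Y_n=o(\log n)$.

But $Y_n-\sum_{k<n}k^{-\delta_2}\omega_k$ then converges. The sum is asymptotically normal with variance of order $n^{1-2\delta_2}$, so it is $o(\log n)$ with probability zero. ∎

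### 4.3 Deep networks

In this subsection $\alpha$ ranges over wrong pairs. Put $t_n=(\log n)^{1/D}$ and $v_n=\bar w_n/t_n$. Following [10], successful training is expressed by an event:

$$
\mathcal E=\Big\{\|\bar w_{nN}\|\to\infty\ \text{ and }\ \liminf_n\min_\alpha q_\alpha(\bar w_{nN})/\|\bar w_{nN}\|^D>0\Big\}.
$$

**Theorem 3.** *Assume A1–A3 and A5, with all $\delta_i<1$.*

*(a) Almost surely on $\mathcal E$, the norm $\|v_n\|$ converges and every cluster point of $v_n$ is a KKT point of (15).*

*(b) For every $R$ there is $n_0$, independent of $w_1$, with the following property. If $n\ge n_0$ is an aggregation instant, $\|v_n\|\le R$, and $v_n$ is feasible for (15), then $P(\mathcal E\mid\mathcal F_n)\ge1-4d/n$.*

*(c) If $\min_\alpha\hat q_\alpha(u)>0$ and $w_1=tu$, then $P(\mathcal E)\to1$ as $t\to\infty$.*

*Proof.* **Step 1: rounds are short.** Fix $\varepsilon>0$. Suppose $\|w\|$ is large and $\min_\alpha\hat q_\alpha(w/\|w\|)\ge\varepsilon$. By A5 and compactness,

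$$
\tfrac\varepsilon2\|w\|^D\le q_\alpha(w)\le C\|w\|^D,\qquad\|g_\alpha(w)\|\le C\|w\|^{D-1},\qquad\langle g_\alpha(w),w\rangle\ge\tfrac\varepsilon2\|w\|^D.
$$

Also $e^{-q_\alpha}/K\le\pi_\alpha\le e^{-q_\alpha}$. A local step from $w$ thus has length at most $e^{-\varepsilon\|w\|^D/4}$. If a round starts at a large $w$ with $\min_\alpha\hat q_\alpha(w/\|w\|)\ge2\varepsilon$, all its iterates stay within $e^{-\varepsilon\|w\|^D/5}$ of $w$.

**Step 2: growth on $\mathcal E$.** Let $n$ be a large aggregation instant and put $\vartheta_n=\|\bar w_n\|^D$. The increment $\bar w_{n+N}-\bar w_n$ is a nonnegative combination of vectors $g_\alpha(w')$ with $\langle g_\alpha(w'),\bar w_n\rangle\ge c\vartheta_n$. Its total weight is at least $cn^{-\delta_1}e^{-C\vartheta_n}$. Convexity of $\|\cdot\|^D$ and Step 1 give

$$
cn^{-\delta_1}e^{-C\vartheta_n}\le\vartheta_{n+N}-\vartheta_n\le e^{-c\vartheta_n}.
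$$

In each round, $e^{C\vartheta_n}$ therefore gains at least a constant times $n^{-\delta_1}$, while $e^{c\vartheta_n}$ gains at most a constant. Since $\delta_1<1$, it follows that $\vartheta_n\asymp\log n$.

Hence on $\mathcal E$, at all late aggregation instants, $v_n$ lies in one of the compact sets

$$
\mathcal K=\{u:\|u\|\le\bar R,\ \min_\alpha\hat q_\alpha(u)\ge\varepsilon\},
$$

where $\bar R$ and $\varepsilon$ may be taken rational.

In Steps 3–6, fix any set of this form. Call $n$ *regular* if $v_{N\lfloor n/N\rfloor}\in\mathcal K$, which is an $\mathcal F_n$-measurable condition. All estimates concern large regular $n$, and are uniform over sample paths and initial points. By Step 1, the points $v_n$, $v_{n+1}$ and $w_n^{(i)}/t_n$ lie within $o(1)$ of $v_{N\lfloor n/N\rfloor}$.

**Step 3: the rescaled recursion.** Dividing (4) by $t_{n+1}$ gives

$$
v_{n+1}-v_n=-\gamma_{n,0}v_n+\sum_\alpha\gamma_{n,\alpha}\,t_n^{1-D}g_\alpha(w_n^{(i(j))})+\frac{M_{n+1}}{t_{n+1}},
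$$

where

$$
\begin{aligned}
\gamma_{n,0}&=1-\frac{t_n}{t_{n+1}}\sim\frac1{Dn\log n},\\
\gamma_{n,\alpha}&=c_jn^{\beta_j-1}\pi_\alpha(w_n^{(i(j))})\frac{t_n^{D-1}}{t_{n+1}}=n^{-1+\beta_j-\hat q_\alpha(v_n)+o(1)}.
\end{aligned}
$$

Let $\gamma_n$ be the sum of these coefficients, and write the drift as $\gamma_ny_n$. Then $y_n$ is bounded, $\gamma_n\le n^{-c}$, and $\|M_{n+1}\|/t_{n+1}\le C\gamma_n$ by C1.

Treat $0$ as an additional index and define

$$
\psi_0=0,\qquad\mathcal G_0(u)=\{-u\},\qquad\psi_\alpha=\beta_j-\hat q_\alpha,\qquad\psi=\max\{0,\max_\alpha\psi_\alpha\}.
$$

Call an index *maximal* at $u$ if its function equals $\psi(u)$. Let $H(u)$ be the convex hull of the sets $\mathcal G_\bullet(u)$ over the maximal indices.

Suppose $v_n\to u$ along regular times tending to infinity. The relative weight of each non-maximal index then tends to zero. Together with A5, this gives

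$$
\operatorname{dist}(y_n,H(u))\to0.\tag{17}
$$

**Step 4: limit paths.** Set $\gamma_k$ and the noise to zero at irregular times. Let $\chi_k$ be a coordinate of $\pm M_{k+1}/t_{k+1}$. By Hoeffding's lemma,

$$
\exp\Big(\lambda\sum_{k=n}^{n'}\chi_k-C\lambda^2\sum_{k=n}^{n'}\gamma_k^2\Big)
$$

is a supermartingale in $n'$. Take $\lambda=n^{c/2}$ and apply Ville's maximal inequality at level $n^2$. With conditional probability at least $1-2d/n^2$,

$$
\Big\|\sum_{k=n}^{n'}\frac{M_{k+1}}{t_{k+1}}\Big\|\le Cn^{-c/2}\Big(\log n+\sum_{k=n}^{n'}\gamma_k\Big)\quad\text{for all }n'\ge n.\tag{18}
$$

Call $n$ *quiet* if (18) holds. By Borel–Cantelli, almost surely all large $n$ are quiet.

Take a sequence of intervals of regular times, possibly on different sample paths, that start at quiet times tending to infinity. Suppose each has $\sum\gamma_k\ge T>0$. Interpolate $v_k$ linearly in the clock $\sum\gamma_k$. The interpolations are uniformly Lipschitz, so a subsequence converges uniformly to a path $x:[0,T]\to\mathcal K$.

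By (18), the step functions formed from $y_k$ converge weakly in $L^2$ to $\dot x$. By (17), their distance to the compact convex set $H(x(\tau))$ tends to zero at each $\tau$. Mazur's lemma gives $\dot x\in H(x)$ almost everywhere.

**Step 5: a Lyapunov function.** Take $\kappa\ge1+\bar R^2/\varepsilon$ and put $V=\frac12\|u\|^2+\kappa\psi$. Every limit path satisfies

$$
\tfrac d{d\tau}V(x)\le-\|\dot x\|^2\quad\text{almost everywhere.}\tag{19}
$$

To prove this, note that at almost every time the maximal functions share the derivative $\dot\psi$. So $\langle g,\dot x\rangle=-\dot\psi$ for every maximal pair $\alpha$ and every $g\in\mathcal G_\alpha(x)$.

If $\psi>0$, then $\dot x$ is a convex combination of such vectors, and so $\dot\psi=-\|\dot x\|^2$. Euler's identity gives $\langle x,\dot x\rangle\ge\varepsilon$, and hence $\|\dot x\|\ge\varepsilon/\bar R$. Therefore $\langle x,\dot x\rangle\le(\bar R^2/\varepsilon)\|\dot x\|^2$, which gives (19).

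If $\psi=0$, then $\dot\psi=0$. Let $\lambda_0\in[0,1]$ be the weight of $-x$ in $\dot x$. Then $\|\dot x\|^2=-\lambda_0\langle x,\dot x\rangle$, which again gives (19).

Suppose now that $u\in\mathcal K$ and $0\in H(u)$. Euler's identity forces the weight of $-u$ to be positive. Hence $\psi(u)=0$ and $u\in\mathcal Z$. It follows that a limit path with $V(x(T))\ge V(x(0))$ is constant and lies in $\mathcal Z$.

**Step 6: no late upcrossings.** Let $V_0<V_1$, with $V_0$ outside the set $V(\mathcal Z)$, which is finite by C7. An *upcrossing* is a pair of aggregation instants $n<n'$ such that:

- $n$ is quiet and all times in $[n,n')$ are regular;
- $V(v_n)\le V_0$ and $V(v_{n'})\ge V_1$;
- $V(v_k)>V_0$ at every aggregation instant strictly between them.

Suppose there were upcrossings with $n\to\infty$, on any sample paths and from any initial points. Since $V$ is locally Lipschitz, their clock lengths are at least some $T>0$. Step 4 gives a limit path with $V(x(0))=V_0\le V(x(T))$. By Step 5, $V_0\in V(\mathcal Z)$, which is a contradiction. So there is a deterministic $n_0$ after which no upcrossing starts.

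**Step 7: conclusion.** On $\mathcal E$, almost surely all late times are regular and quiet for one of countably many sets $\mathcal K$. Step 6 excludes $\liminf V(v_n)<\limsup V(v_n)$, so $V(v_n)$ converges.

Since $\sum\gamma_{n,0}=\infty$, every cluster point starts a limit path on which $V$ is constant. It therefore lies in $\mathcal Z$. Thus $\psi(v_n)\to0$ and $\|v_n\|$ converges. This proves (a).

For (b), choose $V_1>V_0>R^2/2$, with $V_0$ not a value of $\frac12\|u\|^2$ on $\mathcal Z$. Take $\bar R=\sqrt{2V_1}$, $\varepsilon=\frac12\min_j\beta_j$ and $\kappa=1+\bar R^2/\varepsilon$. Then $\{V\le V_1\}\subseteq\mathcal K$ and $V(v_n)\le V_0$.

With conditional probability at least $1-4d/n$, all times from $n$ on are quiet. In that case, a first later aggregation instant with $V\ge V_1$ would end an upcrossing. So $v_k\in\mathcal K$ at all later aggregation instants, and $\mathcal E$ follows from A5.

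For (c), normalize $\|u\|=1$ and put $2\varepsilon=\min_\alpha\hat q_\alpha(u)$. For large $t$, Step 1 keeps all iterates within distance 1 of $tu$ up to the first aggregation instant $n\ge e^{\varepsilon t^D/6}$. As $t\to\infty$, the point $v_n$ tends uniformly to $(6/\varepsilon)^{1/D}u$, which is strictly feasible for (15). Now apply (b). ∎

## 5. Consequences of Step-Size Choices

The following cases are computed exactly from Theorem 1. Write $\beta^{(i)}=1-\delta_i$.

Every profile has $\Lambda_r\ge0$ and $\nu_r\ge\#\{j:\beta_j=r\}$. Equality holds at all levels above $r_0\geq0$ exactly when every sample with $\beta_j>r_0$ has margin at least $\beta_j-r_0$ against each wrong class. So if those samples are jointly separable, $u^*$ gives them these margins, whatever data the other clients hold.

In particular, suppose the samples with $\beta_j>0$ are separable. Then $\theta=0$, so Theorem 1(b) applies for all exponents in $(0,1]$, and

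$$
u^*=\arg\min\Big\{\tfrac12\|u\|^2+\sum_{j:\beta_j=0}c_j\xi_j(u):\ \langle z_\alpha,u\rangle\ge\beta_j\text{ for all wrong }\alpha\text{ with }\beta_j>0\Big\}.\tag{20}
$$

This proves (3).

**Case 1: Positive ratios.** Let the data be separable and all $\delta_i<1$. If all $p^{(i)}>0$, the exponents coincide. Then (20) is the ordinary maximum-margin classifier, whatever the ratios are.

For general exponents, suppose the active $z_\alpha$ in (20) are linearly independent with multipliers $\kappa_\alpha>0$. Then $m=1$, and the proof of C6 gives $\tilde\mu_\alpha=\lambda_\alpha=\kappa_\alpha$ for the active pairs. For these pairs,

$$
q_\alpha(\bar w_n)=\beta_j\log n+\log(c_j/\kappa_\alpha)+o(1).
$$

A tenfold step size thus adds only $\log10$ to a margin. With $\delta_i=0.76$, as in [1], this exceeds $\beta_j\log n$ until $n\approx1.5\times10^4$. The benefit of the ratios observed in the finite runs of [1] is therefore compatible with their absence from the limit.

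**Case 2: Conflicting clients and a vanishing ratio.** Client 1 holds $(1,0)$. Client 2 holds $(-1,0)$ and $(0,1)$. Let $1/2\le\delta_1<\delta_2<1$, so that $p^{(2)}=0$.

The levels above $\beta^{(2)}$ force the first coordinate to be at least $\delta_2-\delta_1$, and level $\beta^{(2)}$ makes this an equality. The remaining levels force the second coordinate to be at least $\beta^{(2)}$. Hence

$$
u^*=(\delta_2-\delta_1,\ 1-\delta_2).
$$

As $\delta_2\downarrow\delta_1$, the direction tends to $(0,1)$. It is then set almost entirely by the client that (2) discards.

**Case 3: The schedule $1/n$.** This schedule is discussed in [1] as a way for a client to take part without contributing. By (20), such a client in fact adds a perceptron penalty to the limiting problem.

For example, let client 1 hold $(1,0)$ with $\delta_1<1$, and let client 2 hold $(-1,1)$ with $\delta_2=1$. Then

$$
u^*=\big(\beta^{(1)},\ \min\{c^{(2)}/2,\ \beta^{(1)}\}\big).
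$$

The second client rotates the classifier by up to $45^\circ$.

**Case 4: A rare class.** Client 1 holds one sample with label $y=+1$, and client 2 holds $Q>8$ samples with label $y=-1$. Let both exponents be below one. The features are $(\sqrt3,\ y,\ \sqrt Q\,\mathbf e_j)$, that is, a constant, a signal and a noise direction specific to the sample. A fresh test sample has a new, orthogonal noise direction.

All constraints in (20) are active. The total multipliers $\lambda_\pm$ of the two classes are the positive solution of

$$
(4+Q)\lambda_+-2\lambda_-=\beta^{(1)},\qquad-2\lambda_++5\lambda_-=\beta^{(2)}.
$$

Under $u^*$, fresh rare and common samples have the margins

$$
4\lambda_+-2\lambda_-=\frac{16\beta^{(1)}-2Q\beta^{(2)}}{5Q+16},\qquad4\lambda_--2\lambda_+=\frac{(4Q+12)\beta^{(2)}-2\beta^{(1)}}{5Q+16}.
$$

With any positive ratios, $\beta^{(1)}=\beta^{(2)}$, and every fresh rare sample is eventually misclassified. If instead $Q/8<\beta^{(1)}/\beta^{(2)}<2Q+6$, every fresh sample of either class is eventually classified correctly.

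## 6. Conclusion

Under the cross-entropy loss, client-specific step sizes shape the limiting classifier through their exponents. When the data can be fitted, a client with $\delta_i<1$ imposes the margin $1-\delta_i$. For linear models, conflicts between clients are settled by the lexicographic rule (5). This holds with probability one on every finite dataset for exponents in $[1/2,1]$, and the lower end of that range cannot be improved.

**Future Directions.** Theorem 3 concerns runs that reach the fitted regime. It gives convergence to the KKT set rather than to a single point, and the constants $c^{(i)}$ may affect which part of that set is reached. It does not cover $\delta_i=1$, and A5 has not been verified for normalization layers such as those used in [1]. Those cases, and a version of (5) for networks that cannot fit all clients, remain open.
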